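\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{Independence maximises the entropy of a sum in an abelian group, up to a universal constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract}
Consider discrete random variables of finite entropy, with values in an abelian group and with an arbitrary joint distribution. We show that the entropy of their sum is at most a constant times the entropy of the sum of independent random variables with the same marginals. The constant does not depend on the number of summands, their distributions or the group. For identically distributed summands, such a comparison also holds after the entropy of one summand is subtracted from both sides. Our constants are very large; the best possible ones are at least $2$. It follows that the compound binomial distribution maximises entropy up to a constant factor without any assumption of negative dependence or log-concavity, and that feedback or cooperation increases the sum-capacity of a noiseless adder channel by at most a constant factor. The proof repeatedly adds independent noise, passes to a coupling whose partial sums are sufficient statistics, and conditions on a random partial sum.

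\vspace{12pt}

\section{Introduction and main results}

Let $X_1,\ldots,X_n$ be discrete random variables with values in an abelian group $G$, each with finite entropy
\[
H(X_i)=-\sum_{x}\mathbb{P}(X_i=x)\log\mathbb{P}(X_i=x)\,.
\]
Let $\widetilde X_1,\ldots,\widetilde X_n$ be independent, with $\widetilde X_i$ distributed as $X_i$, and write
\[
W=X_1+\cdots+X_n\qquad\text{and}\qquad\widetilde W=\widetilde X_1+\cdots+\widetilde X_n\,.
\]
We ask how much larger than $H(\widetilde W)$ dependence can make $H(W)$.

The maximum entropy property of the binomial distribution gives an answer in one case. Suppose that the $X_i$ are indicators with a common mean, so that $\widetilde W$ is binomial. Extending results of Harremo\"es \cite{h01} and Yu \cite{y08}, Daly \cite{d26} gives the bound $H(W)\leq H(\widetilde W)$ when the $X_i$ are negatively related, meaning that conditioning on $X_i=1$ makes the other indicators stochastically smaller. The bound extends to compound sums when the compound binomial distribution is log-concave \cite{d26}; see also \cite{jkm13,y09}. The argument of \cite{d26} uses negative dependence to obtain a convex ordering, and log-concavity to turn that ordering into an entropy bound. It gives no entropy bound when either is missing, and the positively related case is left open there.

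Three examples show what can be hoped for in general.
\begin{itemize}
\item With weights, negative relation no longer gives $H(W)\leq H(\widetilde W)$. Let $\eta_1$ and $\eta_3$ be independent fair indicators and let $\eta_2=1-\eta_1$. These are negatively related, and $\eta_1-\eta_2+\eta_3$ is uniform on four points. Its independent version is a translate of $\text{Bin}(3,1/2)$, which has smaller entropy.
\item Positive relation can double the entropy. Let $P$ be uniform on $[0,1]$ and, given $P$, let the $X_i$ be independent indicators with mean $P$. Then $W$ is uniform on $\{0,\ldots,n\}$, so $H(W)=\log(n+1)$, while $H(\widetilde W)=\frac12\log n+O(1)$.
\item Without commutativity the ratio is unbounded. In the lamplighter group $\mathbb{Z}_2\wr\mathbb{Z}$, let each step switch the current lamp with probability $1/2$ and then move one unit in a uniformly chosen direction. If the steps are independent, their product has entropy $O(\sqrt n)$, since the expected number of sites visited is of this order. If the switches are independent but all steps use the same random direction, the entropy exceeds $n\log2$.
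\end{itemize}

Our main result is that in an abelian group the ratio is always bounded.
\begin{theorem}\label{thm:Main}
There is a universal constant $C$ with the following property. For every abelian group $G$, every $n\geq1$ and all discrete $G$-valued random variables $X_1,\ldots,X_n$ of finite entropy, with any joint distribution,
\[
H(X_1+\cdots+X_n)\leq C\,H(\widetilde X_1+\cdots+\widetilde X_n)\,.
\]
\end{theorem}
This says little when a single summand already carries most of $H(\widetilde W)$, as happens when the summands are spread over a long interval or a large subgroup. For identically distributed summands we can also compare the amounts by which the entropy grows.
\begin{theorem}\label{thm:Growth}
There is a universal constant $C'$ such that, if $X_1,\ldots,X_n$ are as in Theorem \ref{thm:Main} and are identically distributed, then
\[
H(X_1+\cdots+X_n)-H(X_1)\leq C'\left[H(\widetilde X_1+\cdots+\widetilde X_n)-H(X_1)\right].
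\]
\end{theorem}
By the second example above, neither constant can be less than $2$. Our proof gives $C=10^{40}$, and we have not tried to optimise it. Both theorems are proved in Section \ref{sec:Proofs}, using only the basic properties of entropy. Section \ref{sec:Conc} gives consequences for compound distributions, sumsets and adder channels.

\begin{remark}\label{rem:Earlier}
Since $H(W)\leq\sum_iH(X_i)\leq nH(\widetilde W)$, the content of Theorem \ref{thm:Main} is that the constant is uniform in $n$. Cover and Zhang \cite{cz94} studied the largest entropy of a sum of two real random variables with a given common marginal. In abelian groups, the entropic sumset calculus \cite{mmt12,t10} handles a bounded number of dependent summands. For example, Green, Manners and Tao \cite{gmt25} show that the Ruzsa distance defined by maximising over couplings is at most three times the one defined by independent copies. Lau and Nair \cite{ln23} and Nair, Namayandeh and Zhu \cite{nnz26} study inequalities between entropies maximised over couplings, and their relation to sumset inequalities.

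For many summands, the closest results we know are those of Li \cite{l26}, which improve on \cite{jss21,npsw23}. They bound the number of values of a weighted sum of indicators. When the means lie in $[p,1-p]$, Theorem 3.6 of \cite{l26} implies the inequality of Theorem \ref{thm:Main} for such sums with a factor of order $p^{-1}\log(n+1)$ in place of $C$. Theorem \ref{thm:Main} also resembles the bounded correlation gap of monotone submodular functions \cite{adsy12}. That result concerns the expectation of a fixed function, whereas $H(W)$ is not linear in the joint distribution.

Our proof uses several known ideas. The noise is controlled by an inequality of Kaimanovich and Vershik \cite{kv83}. Reducing dependence by conditioning on a random set of coordinates is the pinning method of Montanari \cite{m08} and Raghavendra and Tan \cite{rt12}. Couplings with prescribed marginals and a prescribed distribution for the sum also appear in \cite{nnz26}. Finally, our basic step adds independent summands and then removes randomly chosen ones, as does the Markov chain of \cite{y08} used in \cite{d26}.
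\hfill $\square$
\end{remark}

\section{Proofs of main results}\label{sec:Proofs}

We may assume that each $X_i$ takes finitely many values. Indeed, let $X_i^{(k)}$ equal $X_i$ if $X_i\in A_k$ and $0$ otherwise, where the finite sets $A_k$ increase to the union of the supports. This replacement changes each entropy in Theorems \ref{thm:Main} and \ref{thm:Growth} by at most $\sum_iH(X_i-X_i^{(k)})$, which tends to $0$.

We measure the dependence in a finite family $V=(V_i)$ by its total correlation
\[
T(V)=\sum_iH(V_i)-H(V)=\sum_iI(V_i;(V_j)_{j<i})\,,
\]
where $I$ denotes mutual information and the indices are ordered in any way. The conditional version $T(V|U)$ is defined using entropies conditional on $U$.

The plan is as follows. The bound we want is easy when the total correlation is small (Lemma \ref{lem:Basic}). We can reduce the total correlation by conditioning on a partial sum, at the cost of the information that this partial sum gives about the whole sum (Lemmas \ref{lem:Suff} and \ref{lem:Step}). Many such steps are needed. We arrange them so that their costs are increments of a single increasing function, over intervals with bounded overlap (Lemmas \ref{lem:Inner} and \ref{lem:Outer}).

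\subsection{Proof of Theorem \ref{thm:Main}}

So that the same lemmas serve for both theorems, we introduce a random variable $\xi$ and a number $b$. For Theorem \ref{thm:Main}, let $\xi=0$ and $b=0$. For Theorem \ref{thm:Growth}, let $\xi$ be a copy of $X_1$ and let $b=1/n$. Lemmas \ref{lem:F}--\ref{lem:Outer} hold in both settings.

Let $X_{i,k}$, for $k\geq1$, be copies of $X_i$. For $t\geq0$, let $N_t=(N_{t,1},\ldots,N_{t,n})$ have Poisson coordinates of mean $t$. Take $\xi$, the $X_{i,k}$ and the $N_{t,i}$ to be independent, and define
\[
Z_t=\xi+\sum_{i=1}^n\sum_{k=1}^{N_{t,i}}X_{i,k}\,,\qquad F(t)=H(Z_t|N_t)\,,\qquad D=H\Big(\xi+\sum_{i=1}^nX_{i,1}\Big)-H(\xi)\,.
\]
For a $G$-valued random variable $V$ and a discrete random variable $U$, let
\[
\Delta_t(V|U)=H(V+Z_t|U,N_t)-F(t)\,,
\]
where $(Z_t,N_t)$ always denotes a copy independent of $(V,U)$. We omit $U$ when it is constant. Note that $\Delta_t(V|U)\geq0$, and that adding information to $U$ cannot increase it.

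For independent $V,V',V''$, the data processing inequality gives $I(V'';V+V'+V'')\leq I(V'';V+V'')$. This is the inequality of \cite{kv83}:
\begin{equation}\label{eq:KV}
H(V+V'+V'')-H(V+V')\leq H(V+V'')-H(V)\,.
\end{equation}
In particular, $\Delta_t$ is subadditive over independent summands.

\begin{lemma}\label{lem:F}
The function $F$ is smooth, nondecreasing and concave on $[0,\infty)$, with $F(0)=H(\xi)$ and $F'(1)\leq F(1)-F(0)\leq D$. For all $t,m\geq0$,
\[
\sum_{i=1}^n\Delta_t(X_i)=F'(t)\qquad\text{and}\qquad\Delta_t(Z_m|N_m)\leq(b+m)F'(t)\,.
\]
\end{lemma}
\begin{proof}
For $\nu\in\{0,1,\ldots\}^n$ let $f(\nu)=H(\xi+\sum_i\sum_{k\leq\nu_i}X_{i,k})$, so that $F(t)=\E f(N_t)$. As $f$ grows at most linearly, we may differentiate term by term to get
\[
F'(t)=\sum_{i=1}^n\E[f(N_t+e_i)-f(N_t)]=\sum_{i=1}^n\Delta_t(X_i)\,,
\]
where $e_i$ is the $i$th unit vector. The increments $f(\nu+e_i)-f(\nu)$ are nonnegative, and by \eqref{eq:KV} they are nonincreasing in each coordinate of $\nu$. Hence $F'$ is nonnegative and nonincreasing. Also $f$ is concave in each coordinate, so Jensen's inequality, applied one coordinate at a time, gives $F(1)\leq f(1,\ldots,1)=F(0)+D$. Finally, $\Delta_t(\xi)=bF'(t)$ in both settings, and subadditivity gives $\Delta_t(Z_m|N_m)\leq\Delta_t(\xi)+m\sum_i\Delta_t(X_i)$.
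\end{proof}

A \emph{system} $\cV$ consists of a finite family $V=(V_i)_{i\in\Lambda}$ of $G$-valued random variables and a discrete random variable $U$, called the side information. We require that each $V_i$ takes finitely many values given any value of $U$, and that $H(V_i|U)<\infty$. We write
\[
h(\cV)=H\Big(\sum_{i\in\Lambda}V_i\,\Big|\,U\Big)\qquad\text{and}\qquad\tau(\cV)=T(V|U)\,.
\]
For $s>0$, we say that $\cV$ has \emph{size at most $s$} if
\[
\sum_{i\in\Lambda}\Delta_t(V_i|U)\leq sF'(t)\qquad\text{for all }t>0\,.
\]
This condition involves only the distributions of the pairs $(V_i,U)$. By Lemma \ref{lem:F}, the family $(X_1,\ldots,X_n)$ with constant side information has size at most $1$.

\begin{lemma}\label{lem:Basic}
Let $\cV$ have size at most $s$. Then, for $t>0$ and $0\leq m\leq s/2$,
\begin{align}
h(\cV)&\leq F(t)+sF'(t)+\tau(\cV)\,,\label{eq:Basic1}\\
h(\cV)&\leq F(m)+3[F(s)-F(m)]+\tau(\cV)\,.\label{eq:Basic2}
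\end{align}
\end{lemma}
\begin{proof}
All entropies in this proof are conditional on $(U,N_t)$. Number the variables $V_1,V_2,\ldots$, and let $Q_k=Z_t+V_1+\cdots+V_k$ and $V_{<k}=(V_1,\ldots,V_{k-1})$. We have $H(Q_k|V_k)=H(Q_{k-1}|V_k)\leq H(Q_{k-1})$. Since $G$ is abelian, $Q_k$ is a function of $(V_{<k},V_k+Z_t)$. Therefore
\begin{align*}
H(Q_k)-H(Q_{k-1})\leq I(V_k;Q_k)&\leq I(V_k;V_{<k})+I(V_k;V_k+Z_t|V_{<k})\\
&\leq I(V_k;V_{<k})+H(V_k+Z_t)-H(Z_t)\,.
\end{align*}
Sum over $k$. Adding the independent variable $Z_t$ cannot decrease the entropy of $\sum_kV_k$, so we obtain \eqref{eq:Basic1}. For \eqref{eq:Basic2}, take $t=s$ and use $sF'(s)\leq2(s-m)F'(s)\leq2[F(s)-F(m)]$.
\end{proof}

We next choose a convenient coupling. For $A\subseteq\Lambda$ we write $V_A=(V_i)_{i\in A}$, $S_A=\sum_{i\in A}V_i$ and $A^c=\Lambda\setminus A$. We abbreviate $A\cup\{i\}$ and $A\setminus\{i\}$ to $A+i$ and $A-i$.

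\begin{lemma}\label{lem:Suff}
Let $(V_i)_{i\in\Lambda}$ take finitely many values. Suppose that its joint entropy is maximal among all families with the same one-dimensional marginals and the same distribution of $S_\Lambda$. Then, for each $A\subseteq\Lambda$, the families $V_A$ and $V_{A^c}$ are conditionally independent given $S_A$. The function $\sigma(A)=H(S_A)$ is submodular, and for each $B\subseteq\Lambda$,
\begin{align}
T(V_\Lambda)&=T(V_B)+T(V_{B^c}|S_B)+\sum_{i\notin B}I(V_i;V_B)\,,\label{eq:Split}\\
T(V_{B^c}|S_B)&\leq\sigma(B)-\sigma(\Lambda)+\sum_{i\notin B}[\sigma(B+i)-\sigma(B)]\,.\label{eq:Pin}
\end{align}
\end{lemma}
\begin{proof}
Resample $V_A$ from its conditional distribution given $S_A$, conditionally independently of $V_{A^c}$. This preserves the distributions of $V_A$ and of $(S_A,V_{A^c})$, and hence the marginals and the distribution of $S_\Lambda$. It increases the joint entropy by $I(V_A;V_{A^c}|S_A)$, which must therefore be zero. In particular $T(V_{B^c}|S_B)=T(V_{B^c}|V_B)$, and \eqref{eq:Split} follows from the chain rule.

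For $i\notin A$, let $\alpha_i(A)=I(V_i;S_{A+i})$ and $\beta_i(A)=I(V_i;V_A)=I(V_i;S_A)$. Since $H(S_{A+i}|V_i)=H(S_A|V_i)$, we have
\begin{equation}\label{eq:AlphaBeta}
\sigma(A+i)-\sigma(A)=\alpha_i(A)-\beta_i(A)\,.
\end{equation}
Let $A\subseteq A'$ and $i\notin A'$. Clearly $\beta_i(A)\leq\beta_i(A')$. Conditional independence given $S_{A+i}$ shows that
\[
\alpha_i(A')\leq I(V_i;S_{A+i},V_{A'\setminus A})=\alpha_i(A)\,.
\]
So the increments \eqref{eq:AlphaBeta} are nonincreasing in $A$, which is submodularity.

Finally, order $B^c$, and for $i\notin B$ let $A_i$ consist of $B$ and the elements of $B^c$ preceding $i$. Using \eqref{eq:AlphaBeta} and telescoping,
\[
T(V_{B^c}|V_B)=\sum_{i\notin B}[\beta_i(A_i)-\beta_i(B)]=\sum_{i\notin B}[\alpha_i(A_i)-\beta_i(B)]-[\sigma(\Lambda)-\sigma(B)]\,.
\]
As $\alpha_i(A_i)\leq\alpha_i(B)$, another use of \eqref{eq:AlphaBeta} gives \eqref{eq:Pin}.
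\end{proof}

The following lemma is the basic step. It splits a system into a small part $\cP$, whose sum is revealed, and a remainder $\cR$. Noise is added first so that the main cost of revealing this sum is $h(\cP)-F(m)$, rather than $h(\cP)$.

\begin{lemma}\label{lem:Step}
Let $\cV$ have size at most $s$. Let $0<\eps<1$, let $q\geq1$ be an integer, and let $m>0$ satisfy $m\geq b$. Put
\[
s'=s+4qm\,,\qquad\kappa=\tau(\cV)/q\,,\qquad\gamma=3[F(4m)-F(m)]\,.
\]
There are systems $\cP$ and $\cR$, of sizes at most $2m+\eps s'$ and $s'$ respectively, such that, with $\theta=h(\cP)-F(m)$,
\begin{align}
\eps\tau(\cR)+\tau(\cP)&\leq\eps\tau(\cV)\,,\label{eq:StepA}\\
\eps\tau(\cR)&\leq\theta+\eps(\gamma+\kappa)\,,\label{eq:StepB}\\
h(\cV)&\leq h(\cR)+\theta+\gamma+2\kappa\,.\label{eq:StepC}
\end{align}
\end{lemma}
\begin{proof}
Take $2q$ copies of $(Z_m,N_m)$, independent of each other and of $\cV$. Add the copies of $Z_m$ to $\cV$ as new variables, and add the copies of $N_m$ to the side information, which we again call $U$. By Lemma \ref{lem:F} the enlarged system has size at most $s'$. Its total correlation is still $\tau(\cV)$, and the conditional entropy of its sum is at least $\max\{h(\cV),F(m)\}$.

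For each value of $U$, replace the conditional joint distribution by one of maximal entropy with the same marginals and the same distribution of the sum. Such a distribution exists by compactness. This does not affect the size or the entropy of the sum, and does not increase the total correlation. Call the resulting variables $(V_i)_{i\in\Lambda}$. For the rest of the proof all entropies, including those in $T$, $I$ and $\sigma$, are conditional on $U$. The conclusions of Lemma \ref{lem:Suff} hold for each value of $U$, and so also on average. We have
\begin{equation}\label{eq:Start}
T(V_\Lambda)\leq\tau(\cV)\qquad\text{and}\qquad\sigma(\Lambda)\geq\max\{h(\cV),F(m)\}\,.
\end{equation}

Divide the $2q$ new indices into $q$ pairs. The mutual informations within these pairs sum to at most $T(V_\Lambda)$, so some pair $\{y,z\}$ has $I(V_y;V_z)\leq\kappa$. We have $H(V_y)=H(V_z)=F(m)$. The system formed by $V_y$ and $V_z$ has size at most $4m$, so \eqref{eq:Basic2} gives
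\begin{equation}\label{eq:Pair}
\sigma(\{y,z\})\leq F(m)+\gamma+\kappa\,.
\end{equation}

Let $\Lambda_0=\Lambda\setminus\{y,z\}$. Independently of everything else, choose a random set $B$ which contains $y$, does not contain $z$, and contains each element of $\Lambda_0$ independently with probability $\eps$. Let $\cP$ have variables $V_i\mathbf{1}_{\{i\in B\}}$ and side information $(U,B)$. Let $\cR$ have variables $V_i\mathbf{1}_{\{i\notin B\}}$ and side information $(U,B,S_B)$. Then $\cP$ has size at most $2m+\eps s'$. Also $\cR$ has size at most $s'$, since conditioning does not increase $\Delta_t$. Writing $\E$ for the average over $B$,
\begin{align*}
h(\cP)&=\E\,\sigma(B)\,,&\tau(\cP)&=\E\,T(V_B)\,,\\
h(\cR)&=\E\,H(S_\Lambda|S_B)\,,&\tau(\cR)&=\E\,T(V_{B^c}|S_B)\,.
\end{align*}
For any set functions $\phi_i$, conditioning on $B-i$ in the $i$th term shows that
\begin{equation}\label{eq:Swap}
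\E\sum_{i\in\Lambda_0\setminus B}\phi_i(B)=\frac{1-\eps}{\eps}\,\E\sum_{i\in B-y}\phi_i(B-i)\,.
\end{equation}

To prove \eqref{eq:StepA}, order $B$ with $y$ first to see that $T(V_B)\leq\sum_{i\in B-y}I(V_i;V_{B-i})$. Then \eqref{eq:Swap} gives $\E\sum_{i\notin B}I(V_i;V_B)\geq\frac{1-\eps}{\eps}\tau(\cP)$. Averaging \eqref{eq:Split} and using \eqref{eq:Start}, we get $\tau(\cV)\geq\tau(\cR)+\tau(\cP)/\eps$.

To prove \eqref{eq:StepB}, we average \eqref{eq:Pin}. By \eqref{eq:Start}, $\E\,\sigma(B)-\sigma(\Lambda)\leq\theta$. By submodularity and \eqref{eq:Pair}, the term $i=z$ is at most $\sigma(\{y,z\})-\sigma(\{y\})\leq\gamma+\kappa$. By \eqref{eq:Swap} and submodularity, the remaining terms contribute
\[
\frac{1-\eps}{\eps}\,\E\sum_{i\in B-y}[\sigma(B)-\sigma(B-i)]\leq\frac{1-\eps}{\eps}\,\E[\sigma(B)-\sigma(\{y\})]=\frac{1-\eps}{\eps}\,\theta\,.
\]
Hence $\tau(\cR)\leq\theta/\eps+\gamma+\kappa$.

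To prove \eqref{eq:StepC}, we use conditional independence given $V_y+V_z$, followed by \eqref{eq:Pair}. For each value of $B$,
\begin{align*}
H(S_B|S_\Lambda)&\geq H(S_B|S_\Lambda,V_{\Lambda_0})=H(V_y|V_y+V_z,V_{\Lambda_0})=H(V_y|V_y+V_z)\\
&=H(V_y,V_z)-\sigma(\{y,z\})\geq F(m)-\gamma-2\kappa\,.
\end{align*}
Substitute this into the identity $\sigma(\Lambda)=H(S_\Lambda|S_B)+\sigma(B)-H(S_B|S_\Lambda)$, average over $B$, and use \eqref{eq:Start}.
\end{proof}

When $\theta$ is bounded using Lemma \ref{lem:Basic}, the term $\tau(\cP)$ appears on opposite sides of \eqref{eq:StepA} and \eqref{eq:StepB}. Adding the two shows that one step roughly halves the total correlation. By iterating, we can divide the last term of \eqref{eq:Basic2} by any factor $L$, provided that we widen the interval on which $F$ is used by a power of $L$.

\begin{lemma}\label{lem:Inner}
Let $\cV$ have size at most $s$, and let $L>1$. If $b\leq m\leq s/(43L)$ and $M\geq2L^3s$, then
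\[
h(\cV)\leq F(m)+700[F(M)-F(m)]+\frac{6\tau(\cV)}{L}\,.
\]
\end{lemma}
\begin{proof}
Let $J\geq1$ be the least integer with $(4/3)^J\geq L$. For $0\leq j\leq J$ put
\[
\eps_j=\frac14\Big(\frac34\Big)^{J-j},\qquad s_j=2^js\,,\qquad m_j=\frac{\eps_js_j}{8}\,,\qquad q_j=\lceil1/\eps_j\rceil\,.
\]
Since $(4/3)^{J-1}<L$ and $(4/3)^3>2$, we have $m_0\geq3s/(128L)\geq m$ and $s_J\leq2L^3s\leq M$. Also $m_{j+1}=\frac83m_j$ and $4q_jm_j\leq s_j$.

Let $\cV_0=\cV$. For $j<J$, given $\cV_j$ of size at most $s_j$, apply Lemma \ref{lem:Step} with parameters $\eps_j$, $q_j$ and $m_j$. This gives a part $\cP_j$ of size at most $2m_j+2\eps_js_j=18m_j$, and a remainder $\cV_{j+1}$ of size at most $s_{j+1}$. Write
\[
u_j=\eps_j\tau(\cV_j)\qquad\text{and}\qquad g_j=3[F(18m_j)-F(m_j)]\,.
\]
At step $j$ we have $\kappa\leq u_j$ and $\gamma\leq g_j$, and $\theta\leq g_j+\tau(\cP_j)$ by \eqref{eq:Basic2}. Adding \eqref{eq:StepA} and \eqref{eq:StepB} therefore gives
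\[
2\eps_j\tau(\cV_{j+1})\leq(1+\eps_j)(u_j+g_j)\leq\tfrac54(u_j+g_j)\,.
\]
Hence $u_{j+1}\leq\frac56(u_j+g_j)$, and summing over $j$ yields
\begin{equation}\label{eq:SumU}
\sum_{j\leq J}u_j\leq6u_0+5\sum_{j<J}g_j\,.
\end{equation}

By \eqref{eq:StepA} we have $\tau(\cP_j)\leq u_j$, so \eqref{eq:StepC} gives $h(\cV_j)\leq h(\cV_{j+1})+2g_j+3u_j$. At the last stage, \eqref{eq:Basic2} gives $h(\cV_J)\leq F(m_J)+3[F(s_J)-F(m_J)]+4u_J$. Combining these bounds with \eqref{eq:SumU},
\[
h(\cV)\leq F(m_J)+3[F(s_J)-F(m_J)]+22\sum_{j<J}g_j+24u_0\,.
\]
By concavity, $g_j\leq3\cdot\frac{17}{5/3}[F(m_{j+1})-F(m_j)]$, so $\sum_{j<J}g_j\leq31[F(m_J)-F(m_0)]$. The lemma follows, since $m\leq m_0\leq m_J\leq s_J\leq M$ and $24u_0\leq6\tau(\cV)/L$.
\end{proof}

Lemma \ref{lem:Inner} cannot be applied directly to $(X_1,\ldots,X_n)$, because it would involve $F$ at arguments much larger than $1$. Instead we apply it to the part $\cP$ in Lemma \ref{lem:Step}, which is small enough to leave room for the wider interval.

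\begin{lemma}\label{lem:Outer}
Let $R\geq1$ satisfy $bR^{16}\leq1$. If $\cV$ has size at most $6$ and $\tau(\cV)\leq R^{13}D$, then $h(\cV)\leq H(\xi)+10^{40}D$.
\end{lemma}
\begin{proof}
Let $R_j=R^{(12/13)^j}$, and let $J\geq0$ be the least integer with $R_J<1000$. Then
\begin{equation}\label{eq:SumR}
\sum_{j<J}R_j^{-1}\leq\sum_{k\geq0}1000^{-(13/12)^k}<1\,.
\end{equation}
Put $\Gamma_j=F(R_j^{-1})-F(R_j^{-16})$, so that $\Gamma_j\leq D$. Starting from $\cV_0=\cV$, we construct systems $\cV_j$, for $j\leq J$, of size at most $6+\sum_{i<j}R_i^{-1}$ and with $\tau(\cV_j)\leq R_j^{13}D$, such that
\begin{equation}\label{eq:OuterStep}
h(\cV_j)\leq h(\cV_{j+1})+703\,\Gamma_j+8D/R_j\qquad\text{for }j<J\,.
\end{equation}

Suppose that $\cV_j$ has been constructed, with $j<J$, and write $r=R_j\geq1000$. Apply Lemma \ref{lem:Step} with
\[
\eps=r^{-11}\,,\qquad q=\lceil r^{14}\rceil\,,\qquad m=r^{-16}\geq b\,,
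\]
and let $\cV_{j+1}$ be the remainder. Since $4qm\leq8r^{-2}\leq r^{-1}$, its size is as required, and $s'\leq7$. We have $\kappa\leq D/r$ and $\gamma\leq3\Gamma_j$. The part $\cP$ has size at most $8r^{-11}$, and $\tau(\cP)\leq r^2D$ by \eqref{eq:StepA}. We may apply Lemma \ref{lem:Inner} to $\cP$ with $L=r^3$ and $M=r^{-1}$, because $r^{-16}\leq\frac{8}{43}r^{-14}$ and $16r^{-2}\leq r^{-1}$. This gives
\[
\theta\leq700\,\Gamma_j+6D/r\,.
\]
Now \eqref{eq:StepC} gives \eqref{eq:OuterStep}, and \eqref{eq:StepB} gives
\[
\tau(\cV_{j+1})\leq706r^{11}D+4D\leq r^{12}D=R_{j+1}^{13}D\,.
\]
This completes the construction.

Since $(13/12)^{35}>16$, no point of $(0,1)$ lies in more than $35$ of the intervals $[R_j^{-16},R_j^{-1}]$ with $j<J$. Hence $\sum_{j<J}\Gamma_j\leq35\int_0^1F'(t)\,dt\leq35D$. By \eqref{eq:Basic1} with $t=1$ and Lemma \ref{lem:F},
\[
h(\cV_J)\leq F(1)+7F'(1)+10^{39}D\leq H(\xi)+(8+10^{39})D\,.
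\]
Summing \eqref{eq:OuterStep} and using \eqref{eq:SumR} gives the result.
\end{proof}

To prove Theorem \ref{thm:Main}, take $\xi=0$ and $b=0$, so that $D=H(\widetilde W)$. The system $(X_1,\ldots,X_n)$ has size at most $1$, and its total correlation is at most $\sum_iH(X_i)\leq nD$. Lemma \ref{lem:Outer} with $R=n^{1/13}$ gives $H(W)\leq10^{40}H(\widetilde W)$, as required.

\subsection{Proof of Theorem \ref{thm:Growth}}

We may assume that $n\geq2$. Now $\xi$ is a copy of $X_1$ and $b=1/n$. Write $H_k$ for the entropy of a sum of $k$ independent copies of $X_1$. This sequence is concave by \eqref{eq:KV}, so
\[
H_2-H_1\leq D=H_{n+1}-H_1\leq2(H_n-H_1)\,.
\]
It is therefore enough to bound $H(W)-H_1$ by a universal multiple of $D$.

Let $X_1',\ldots,X_n'$ be copies of $X_1$, independent of each other and of $X=(X_1,\ldots,X_n)$. Let $\cV$ have variables $V_i=X_i+X_i'$ and constant side information. Then $h(\cV)\geq H(W)$, and $\cV$ has size at most $2$. Since $H(V)\geq H(V|X)=nH_1$, we also have
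\[
\tau(\cV)\leq n(H_2-H_1)\leq nD\,.
\]
If $n\leq740^{16}$, then \eqref{eq:Basic1} with $t=1$ gives $h(\cV)\leq H_1+(3+740^{16})D$, and we are done.

For larger $n$, one preliminary step brings us within the range of Lemma \ref{lem:Outer}. Apply Lemma \ref{lem:Step} with $\eps=n^{-3/4}$, $q=n$ and $m=1/n$. Then $s'=6$, $\kappa\leq D$ and $\gamma\leq3D$. The part $\cP$ has size at most $8n^{-3/4}$, and $\tau(\cP)\leq n^{1/4}D$. Lemma \ref{lem:Inner} applies to $\cP$ with $L=n^{1/4}/6$ and $M=1$, since $1/n\leq48/(43n)$ and $16/216\leq1$. It gives $\theta\leq736D$. Hence, by \eqref{eq:StepB} and \eqref{eq:StepC},
\[
\tau(\cR)\leq740n^{3/4}D\leq n^{13/16}D\qquad\text{and}\qquad h(\cV)\leq h(\cR)+741D\,.
\]
Lemma \ref{lem:Outer} with $R=n^{1/16}$ now gives $h(\cR)\leq H_1+10^{40}D$, and Theorem \ref{thm:Growth} follows.

\section{Concluding remarks and extensions}\label{sec:Conc}

Theorem \ref{thm:Main} determines, up to a universal factor, the largest entropy that a sum with prescribed marginals can have in an abelian group. We have not determined the best constant, and we know of no example which rules out $C=2$. We close with some consequences, in which $C$ is the constant of Theorem \ref{thm:Main}.

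\subsection{Compound distributions}

At the cost of the factor $C$, the maximum entropy property of the compound binomial distribution needs neither negative dependence nor log-concavity. In particular, the following result covers positively related indicators.

\begin{corollary}
Let $\nu_1,\ldots,\nu_n$ be independent discrete random variables of finite entropy in an abelian group, independent of the other random variables below.
\begin{enumerate}
\item[(i)] Let $\eta_1,\ldots,\eta_n$ be indicators with any joint distribution, and let $\widetilde\eta_1,\ldots,\widetilde\eta_n$ be independent indicators with the same means. Then $H(\sum_i\eta_i\nu_i)\leq C\,H(\sum_i\widetilde\eta_i\nu_i)$.
\item[(ii)] Suppose that the $\nu_i$ are identically distributed. Let $K$ be any random variable on $\{0,\ldots,n\}$ with mean $np$, and let $\widetilde K\sim\text{\rm Bin}(n,p)$. Then
\[
H\Big(\sum_{i=1}^K\nu_i\Big)\leq C\,H\Big(\sum_{i=1}^{\widetilde K}\nu_i\Big)\,.
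\]
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), apply Theorem \ref{thm:Main} to $X_i=\eta_i\nu_i$. For (ii), apply (i) to the indicators of a subset of $\{1,\ldots,n\}$ chosen uniformly among those of size $K$. Each of these indicators has mean $p$.
\end{proof}

\subsection{Sumsets and adder channels}

\begin{corollary}\label{cor:Sumset}
Let $A_1,\ldots,A_n$ be finite nonempty subsets of an abelian group. Let $H_{\max}$ be the maximum of $H(Y_1+\cdots+Y_n)$ over independent random variables $Y_i\in A_i$. Then
\[
H_{\max}\leq\log|A_1+\cdots+A_n|\leq C\,H_{\max}\,.
\]
\end{corollary}
\begin{proof}
The first inequality is immediate. For the second, fix one representation $x_1+\cdots+x_n$ of each element of the sumset, and apply Theorem \ref{thm:Main} to a uniformly chosen representation.
\end{proof}

Consider the noiseless multiple access channel in which user $i$ sends an element of $A_i$ and the receiver sees the sum. Its sum-capacity is $H_{\max}$ (see Section 15.3 of \cite{ct06}). No scheme can exceed the rate $\log|A_1+\cdots+A_n|$, even with feedback or full cooperation between the users. So neither increases the sum-capacity by more than the factor $C$, whatever the alphabets and the number of users.

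Finally, let $w_1,\ldots,w_n$ be real numbers with $r$ distinct subset sums. Let $S$ be the sum of the $w_i$ over a uniformly random set of indices, and let $\rho=\max_x\mathbb{P}(S=x)$. Jain, Sah and Sawhney \cite{jss21} conjecture that $r\leq\rho^{-2}$. Fix one set of indices for each subset sum, choose one of these sets uniformly, and replace it by its complement with probability $1/2$. The resulting indicators are fair, and their weighted sum has entropy at least $\log r$. Theorem \ref{thm:Main} therefore gives $\log r\leq CH(S)$. Li has shown that $H(S)\leq2\log(1/\rho)$ (Theorem 1.4 of \cite{l26}), so $r\leq\rho^{-2C}$. This special case of Theorem \ref{thm:Main} has the conjectured form, but it does not give the conjectured exponent.

\end{document}
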